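\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\cP}{c_{\rm P}}
\newcommand{\cA}{c_{\rm A}}
\newcommand{\cE}{c_{\rm E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Approximate Stackelberg Equilibrium for a Carbon Emission Game with State Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

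\begin{document}
\maketitle

\begin{abstract}
Bo, Liu, Wang and Zhang (2026) study a game in which a regulator sets prices for $n$ producing regions, whose common emission stock is reflected at a cap. Their main theorem says that certain explicit strategies form an $(\epsilon,0)$-Stackelberg equilibrium. We give a short, self-contained proof that uses no limiting game, no partial differential equation, no density estimate and no regularity of the value function. A pathwise comparison settles the followers' game, and a one-sided derivative of the leader's cost reduces her problem to completing a square. As in the original construction, the followers' error $\epsilon$ depends on the leader's strategy. We show that it is $O(n^{-2})$ at the equilibrium, and that it does not tend to zero uniformly over all admissible strategies of the leader.

\medskip
\noindent\textbf{Keywords}: Stackelberg game; state reflection; Skorokhod problem; F\"ollmer drift; pathwise uniqueness.
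\end{abstract}

\section{Introduction}\label{sec:intro}

When many regions add to one stock of pollution, each bears only a small part of the consequences of its own output. Differential games of this kind were studied by \citet{PZ92} and \citet{DL93}. A regulator who moves first turns them into Stackelberg games, and with many followers one looks for approximate equilibria in the sense of \citet{MB18}. In the model of \citet{BLWZ26}, the regulator adjusts the product price and pays for the abatement that keeps the stock below a moving cap. Their main result, Theorem~4.5, gives explicit strategies under which the followers are approximately in Nash equilibrium and the leader is exactly optimal.

Their proof has two parts. For the followers, it solves a mean field game and compares the $n$-player states with the limiting one. For the leader, it linearizes the HJB equation into a Robin problem and verifies the candidate by the It\^o--Krylov formula. This calls for Sobolev regularity of a probabilistic solution, which in turn rests on Malliavin calculus and on local bounds for the density of a running maximum under three measures.

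We prove the theorem, for the same strategies, in three short steps. First, a follower who deviates by $h$ changes the inflow to the stock by $\mu h/n$ and pays $c_ih^2$ for doing so. A pathwise comparison then bounds her gain. Second, the leader's control is a shift of the Brownian path, and for \emph{nonnegative} shifts her cost has an explicit one-sided derivative on every path. These shifts suffice to identify the integrand in a martingale representation, which gives
\begin{equation}\label{eq:intro}
J_0(u;\bq^*(u))=V+\cP\,\E\int_0^T\big|u(t)-u^*(t,X^u(t))\big|^2dt
\end{equation}
for every square-integrable $u$. Here $V$ is a constant, $X^u$ is the stock and $u^*(t,x)$ is the feedback of \citet{BLWZ26}. Third, this feedback is bounded, and in one dimension that is enough to solve the closed-loop equation. Beyond It\^o calculus and martingale representation, the proof uses only Skorokhod's lemma and the theorems of Girsanov and Yamada--Watanabe. The Sobolev regularity asserted in Proposition~4.2 of \citet{BLWZ26} is neither used nor reproved.

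The argument does not need the empirical law of the regions' types to converge, and it gives a Nash error $O(n^{-2})$ at the equilibrium. Away from the equilibrium, the error tends to zero for each fixed strategy of the leader, which is the assertion of Theorem~3.6 of \citet{BLWZ26}. We show that this convergence is not uniform over the leader's admissible set; see Remark~\ref{rem:conv}.

Several ingredients are due to others. The model, the candidate strategies and the integrating factor $K$ below come from \citet{BLWZ26}. The link between quadratic control costs and exponential tilts of Wiener measure is that of \citet{F85} and \citet{BD98}. The works closest in method are \citet{L13} and \citet{BK14}, who express the optimal drift by the Clark--Ocone formula for Malliavin differentiable functionals. The former obtains a strong optimizer when pathwise uniqueness holds. The latter contains an entropy form of \eqref{eq:intro} and treats the maximum of a Brownian motion. Deriving the formula of \citet{C70} from Girsanov's theorem is the method of \citet{B81}. Directional derivatives of the Skorokhod map go back to \citet{MM95}; see also \citet{LR18}. Proving pathwise uniqueness through the maximum of two solutions is classical \citep[Chapter~IX, \S3]{RY99}, and \citet{BHO09} use it for reflected equations. Our contribution is to notice that nonnegative shifts and a pathwise bound on the feedback let these ideas apply here with no regularity theory, and to treat the followers directly. For approximate Nash equilibria in a different setting, where each player has her own reflected state, see \citet{LM26}.

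Section~\ref{sec:model} recalls the game. Section~\ref{sec:followers} treats the followers. Section~\ref{sec:leader} treats the leader and ends with the main result, Theorem~\ref{thm:main}. Appendix~\ref{app} contains the example of non-uniformity, on which the proof does not depend.

\medskip
\noindent\textbf{Notations.} $\mathcal C_T$ is the space of continuous real functions on $[0,T]$, with supremum norm $\|\cdot\|_\infty$. $L^2_{\Fb}$ is the space of progressively measurable real processes $u$ with $\|u\|_2^2:=\E\int_0^Tu(t)^2dt<\infty$. We write $x^+=\max\{x,0\}$ and $\inf\varnothing=+\infty$. Dependence on $n$ is usually suppressed.

\section{Problem Formulation}\label{sec:model}

Let $(\Omega,\F,\Fb,\Pb)$ satisfy the usual conditions and carry a scalar $\Fb$-Brownian motion $W$ on $[0,T]$. Fix $0<m<M$. The parameters $\mu,\sigma,\delta,\cP,\cA,\cE$ and the types $a_i,c_i$ $(i\ge1)$ all lie in $[m,M]$.

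\subsection{State Process with Reflection}

The cap solves $dZ=\Phi(Z)dt$ with $Z(0)=z_0>0$, where $\Phi$ is $L$-Lipschitz and $\Phi(0)\ge0$. Since $\Phi(z)\ge-Lz$ for $z\ge0$, the function $e^{Lt}Z(t)$ is nondecreasing. Hence $Z>0$ and $\bar Z:=\|Z\|_\infty\le e^{LT}Z(T)$.

We call a continuous pair $(X,A)$ \emph{reflected} if $X\le Z$, the function $A$ is nondecreasing and starts from $0$, and $dA$ is carried by $\{X=Z\}$. Given outputs $\bq=(q_1,\dots,q_n)\in(L^2_{\Fb})^n$, the stock and the abatement are the adapted reflected pair $(X^{\bq},A^{\bq})$ solving
\begin{equation}\label{eq:state}
dX=\Big(\frac\mu n\sum_{i=1}^nq_i-\delta X\Big)dt+\sigma X\,dW-dA,\qquad X(0)=x_0\in(0,z_0].
\end{equation}

\subsection{The Objectives of the Followers and the Leader}

Under a price adjustment $u$, follower $i$ maximizes $J_i$ and the leader minimizes $J_0$, where
\begin{align*}
J_i(\bq;u)&=\E\int_0^T\Big[\big(a_i+u(t)X^{\bq}(t)\big)q_i(t)-c_iq_i(t)^2\Big]dt,\\
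J_0(u;\bq)&=\E\Big[\cP\int_0^Tu(t)^2dt+\cA A^{\bq}(T)+\cE X^{\bq}(T)\Big].
\end{align*}
The leader's admissible set is $\U_0=\{u\in L^2_{\Fb}:\|u\|_2^2\le C_1\}$. A profile $\bq$ is admissible if $X^{\bq}\ge0$ and $\|q_i\|_2^2\le C_2$ for all $i$. The constants do not depend on $n$ and satisfy
\begin{equation}\label{eq:constants}
C_1\ge\alpha Z(T)^2,\qquad \alpha:=\frac{TM^4e^{2LT}}{16m^4},\qquad C_2\ge\frac{M^2T+\bar Z^2C_1}{2m^2}.
\end{equation}

\subsection{Stackelberg Game Problem}

\begin{definition}[Approximate Nash equilibrium]
Let $u\in\U_0$ and $\epsilon\ge0$. An admissible profile $\bq$ is an $\epsilon$-Nash equilibrium under $u$ if $J_i(\bq';u)\le J_i(\bq;u)+\epsilon$ for every $i$ and every admissible $\bq'$ with $q_j'=q_j$ for $j\ne i$.
\end{definition}

\begin{definition}[Approximate Stackelberg equilibrium]\label{def:ASE}
Strategies $u^{*,(n)}\in\U_0$ and responses $u\mapsto\bq^{*,(n)}(u)$, $n\ge1$, form an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium if:
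\begin{itemize}
\item[\rm(i)] for each $u\in\U_0$, the profile $\bq^{*,(n)}(u)$ is an $\epsilon_1$-Nash equilibrium under $u$, where $\epsilon_1=\epsilon_1(n,u)\to0$ as $n\to\infty$;
\item[\rm(ii)] $J_0(u^{*,(n)};\bq^{*,(n)}(u^{*,(n)}))\le\inf_{u\in\U_0}J_0(u;\bq^{*,(n)}(u))+\epsilon_2$, where $\epsilon_2=\epsilon_2(n)\to0$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:conv}
We have made two conventions of \citet{BLWZ26} explicit.

(a) Their main theorem takes $\epsilon_1$ from their Theorem~3.6, in which $u$ is fixed before $\epsilon_1$ is chosen. This is condition (i). Their Definition~2.2 could also be read as asking for one sequence $\epsilon_1(n)\to0$ that serves every $u\in\U_0$. On that reading the theorem is false, by Proposition~\ref{prop:nonuniform}.

(b) They write $C_1,C_2$ as bounds on norms, but use them as bounds on squared norms, as we do. Their $\alpha$ is not computed; it is a constant that makes the leader's candidate admissible. We use \eqref{eq:constants} in the proof only to check that the candidates are admissible, so the theorem holds for any other bounds with that property.
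\end{remark}

\section{Approximate Nash Equilibrium for Followers}\label{sec:followers}

Set
\[
b:=\frac\mu n\sum_{i=1}^n\frac{a_i}{2c_i}\in\Big[\frac{m^2}{2M},\frac{M^2}{2m}\Big],\qquad
k:=\frac\mu n\sum_{i=1}^n\frac1{2c_i}\in\Big(0,\frac M{2m}\Big],\qquad \beta:=\frac k\sigma .
\]
For $u\in L^2_{\Fb}$, the followers' candidate response $\bq^*(u)=\bq^{*,(n)}(u)$ is
\begin{equation}\label{eq:qstar}
q_i^*(t)=\frac{a_i+u(t)X^u(t)}{2c_i},
\end{equation}
where $(X^u,A^u)$ is the reflected pair solving
\begin{equation}\label{eq:Xu}
dX=\big(b+(ku-\delta)X\big)dt+\sigma X\,dW-dA,\qquad X(0)=x_0 .
\end{equation}
Note that $(X^u,A^u)$ then solves \eqref{eq:state} with $\bq=\bq^*(u)$.

\subsection{Pathwise Form of the State Equation}

For $w\in\mathcal C_T$ let $K_w(s):=\exp\big(\sigma w(s)-(\delta+\sigma^2/2)s\big)$. We write $K=K_W$ and $\Gamma:=\max K/\min K$. The variable $\Gamma$ has moments of all orders. Let $\mathcal D:=\{(t,x):0\le t\le T,\ 0<x\le Z(t)\}$. Given a starting point $(t,x)\in\mathcal D$, a \emph{driver} $w\in\mathcal C_T$ and an \emph{inflow} $f\in L^1(0,T)$, we seek a reflected pair on $[t,T]$ with
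\begin{equation}\label{eq:path}
\frac{X(s)}{K_w(s)}=\frac{x}{K_w(t)}+\int_t^s\frac{f(r)\,dr-dA(r)}{K_w(r)} .
\end{equation}
By Skorokhod's lemma \citep[Lemma~VI.2.1]{RY99} there is exactly one such pair, and it is determined by
\[
\int_t^s\frac{dA}{K_w}=\max_{r\in[t,s]}\Big(\frac x{K_w(t)}+\int_t^r\frac{f(l)}{K_w(l)}\,dl-\frac{Z(r)}{K_w(r)}\Big)^+ .
\]
It is a Borel function of the data. Up to time $s$, it depends on $w$ only through the increments of $w$ on $[t,s]$.

For $f\equiv b$, denote the solution by $(Y^{t,x},R^{t,x})(\cdot\,;w)$. We omit $(t,x)$ when it equals $(0,x_0)$, and we omit $w$ when it equals $W$. We have $Y^{t,x}>0$. Indeed, $Y^{t,x}/K_w$ is positive at time $t$ and on $\{Y^{t,x}=Z\}$, and it increases on every interval outside that set.

By It\^o's formula, \eqref{eq:state} is equivalent to \eqref{eq:path} with driver $W$ and inflow $\frac\mu n\sum_iq_i$. In the same way, \eqref{eq:Xu} has the unique solution
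\begin{equation}\label{eq:shift}
(X^u,A^u)=(Y,R)(\cdot\,;W^u),\qquad W^u:=W+\beta\int_0^\cdot u(t)\,dt .
\end{equation}
In particular $0<X^u\le\bar Z$. Since $K_{W^u}=K\exp(k\int_0^\cdot u\,dt)$, the ordinary product rule shows that, path by path, $(X^u,A^u)$ also solves \eqref{eq:path} with driver $W$ and inflow $b+kuX^u$.

\subsection{Equilibrium for Finite $n$ Followers}

\begin{theorem}\label{thm:nash}
For every $u\in\U_0$, the profile $\bq^*(u)$ is an $\epsilon_n(u)$-Nash equilibrium under $u$, where
\begin{equation}\label{eq:eps}
\epsilon_n(u):=\E\min\Big\{\bar Z\,\Xi_u,\ \frac{\mu^2T\,\Gamma^2\,\Xi_u^2}{2mn^2}\Big\},\qquad
\Xi_u:=\frac1{2m}\int_0^T\big(M|u|+2\bar Zu^2\big)dt .
\end{equation}
For each fixed $u\in\U_0$, we have $\epsilon_n(u)\to0$ as $n\to\infty$.
\end{theorem}

We need a comparison lemma. Here and later we use the chain rule
\begin{equation}\label{eq:chain}
d\Delta^+=\one_{\{\Delta>0\}}\,d\Delta
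\end{equation}
for continuous $\Delta$ of finite variation, which is Tanaka's formula with zero local time.

\begin{lemma}\label{lem:comp}
Let $(X,A)$ and $(X',A')$ solve \eqref{eq:path} from $(0,x_0)$ with driver $W$ and inflows $f$ and $f'$. Then
\[
\frac{(X'(s)-X(s))^+}{K(s)}\le\int_0^s\frac{(f'-f)^+}{K}\,dr,\qquad s\in[0,T].
\]
\end{lemma}

\begin{proof}
The function $\Delta=(X'-X)/K$ satisfies $K\,d\Delta=(f'-f)dr-dA'+dA$. On $\{\Delta>0\}$ we have $X<X'\le Z$, so $dA$ vanishes there. Now apply \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
The profile is admissible, because $X^u>0$ and
\begin{equation}\label{eq:qnorm}
\|q_i^*\|_2^2\le\frac{M^2T+\bar Z^2\|u\|_2^2}{2m^2}\le C_2 .
\end{equation}
Let follower $i$ deviate admissibly to $q_i^*+h$, and let $X^u+D$ be the new stock. Both stocks lie in $[0,\bar Z]$, and their inflows differ by $\mu h/n$. Lemma~\ref{lem:comp}, applied in both directions, gives
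\begin{equation}\label{eq:D}
\|D\|_\infty\le\min\Big\{\bar Z,\ \frac{\mu\sqrt T\,\Gamma S}{n}\Big\},\qquad S:=\Big(\int_0^Th^2dt\Big)^{1/2}.
\end{equation}
Since $a_i+uX^u=2c_iq_i^*$, her profit rate changes by exactly
\begin{equation}\label{eq:gain}
uD\,(q_i^*+h)-c_ih^2 .
\end{equation}
Now $|uq_i^*|\le(M|u|+\bar Zu^2)/(2m)$ and $uDh\le\frac m2h^2+\bar Zu^2|D|/(2m)$. So the time integral of \eqref{eq:gain} is at most $\Xi_u\|D\|_\infty-\frac m2S^2$. By \eqref{eq:D} this is at most $\bar Z\Xi_u$, and it is also at most
\[
\frac{\mu\sqrt T\,\Gamma\,\Xi_u}{n}\,S-\frac m2S^2\le\frac{\mu^2T\,\Gamma^2\,\Xi_u^2}{2mn^2}.
\]
Taking expectations bounds the gain by $\epsilon_n(u)$. Since $\E\,\Xi_u<\infty$, dominated convergence gives $\epsilon_n(u)\to0$.
\end{proof}

\section{The Leader's Optimal Control Problem}\label{sec:leader}

\subsection{The Leader's Feedback and a Representation of the Cost}

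For $(t,x)\in\mathcal D$ let $\tau^{t,x}:=\inf\{s\in[t,T]:Y^{t,x}(s)=Z(s)\}$, and define the path functionals
\begin{align*}
F^{t,x}&:=\cA R^{t,x}(T)+\cE Y^{t,x}(T),\\
G^{t,x}&:=\frac{x}{K(t)}\Big(\cA K(\tau^{t,x})\one_{\{\tau^{t,x}\le T\}}+\cE K(T)\one_{\{\tau^{t,x}>T\}}\Big).
\end{align*}
We write $F=F^{0,x_0}$, and $F(w)$ for its value with driver $w$. By \eqref{eq:shift},
\begin{equation}\label{eq:J0}
J_0(u;\bq^*(u))=\E\Big[\cP\int_0^Tu^2dt+F(W^u)\Big].
\end{equation}
With $\eta:=\beta^2/(2\cP)$, put
\begin{equation}\label{eq:ustar}
\Psi(t,x):=\E\big[e^{-\eta F^{t,x}}\big],\qquad
u^*(t,x):=-\frac k{2\cP}\,\frac{\E\big[e^{-\eta F^{t,x}}G^{t,x}\big]}{\Psi(t,x)},\qquad
V:=-\frac1\eta\log\Psi(0,x_0).
\end{equation}
The Borel function $u^*$ is the feedback in Proposition~4.2 of \citet{BLWZ26}, evaluated at the current cap $z=Z(t)$.

There is no reflection before $s=\tau^{t,x}\wedge T$, so \eqref{eq:path} gives $xK(s)/K(t)\le Y^{t,x}(s)\le\bar Z$ at that time. Hence $0<G^{t,x}\le M\bar Z$, and
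\begin{equation}\label{eq:bound}
|u^*(t,x)|\le\bar u:=\frac{M^2\bar Z}{4m^2},\qquad(t,x)\in\mathcal D .
\end{equation}

\begin{proposition}\label{prop:rep}
For any Brownian motion $W$, almost surely,
\begin{equation}\label{eq:rep}
F(W)=V-\frac{2\cP}\beta\int_0^Tu^*(t,Y(t))\,dW(t)+\cP\int_0^Tu^*(t,Y(t))^2dt .
\end{equation}
\end{proposition}

The proof rests on the next lemma. It says that a small amount added to the stock at time $t$ evolves like $K$, and is paid for either at the next contact with the cap or at time $T$. Note first that, by uniqueness in \eqref{eq:path},
\begin{equation}\label{eq:flow}
Y=Y^{t,Y(t)}\ \text{ on }[t,T],\qquad F=\cA R(t)+F^{t,Y(t)} .
\end{equation}

\begin{lemma}\label{lem:der}
Let $h\ge0$ be bounded and progressively measurable. On every path,
\[
\lim_{\theta\downarrow0}\frac{F(W^{\theta h})-F(W)}\theta=k\int_0^Th(t)\,G^{t,Y(t)}\,dt,
\]
and the quotients lie between $0$ and $kM\bar Z\,\Gamma\int_0^Th\,dt$.
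\end{lemma}

\begin{proof}
With driver $W$, the inflows of $X^{\theta h}$ and $Y$ are $b+\theta khX^{\theta h}$ and $b$. Therefore
\[
\Delta_\theta:=\frac{X^{\theta h}-Y}{\theta K}=I_\theta-\Lambda_\theta,\qquad
I_\theta(s):=\int_0^s\frac{khX^{\theta h}}K\,dt,\qquad
\Lambda_\theta(s):=\int_0^s\frac{dA^{\theta h}-dR}{\theta K},
\]
and
\begin{equation}\label{eq:quot}
\frac{F(W^{\theta h})-F(W)}\theta=\cA\int_0^TK\,d\Lambda_\theta+\cE K(T)\big(I_\theta(T)-\Lambda_\theta(T)\big).
\end{equation}
Lemma~\ref{lem:comp} gives $0\le\Delta_\theta\le I_\theta$. Hence $X^{\theta h}\to Y$ and $I_\theta\to I:=\int_0^\cdot khY/K\,dt$ uniformly. Also $\Delta_\theta=0$ on $\{Y=Z\}$, because $Y\le X^{\theta h}\le Z$.

The function $\Lambda_\theta$ is nondecreasing. Indeed, on $\{\Delta_\theta>0\}$ we have $dR=0$. On $\{\Delta_\theta=0\}$ we have $d\Delta_\theta=0$ by \eqref{eq:chain}, so $d\Lambda_\theta=dI_\theta$ there. Thus \eqref{eq:quot} lies between $0$ and $M\|K\|_\infty I_\theta(T)$, which gives the stated bound.

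Fix $s$, and let $g$ be the last time in $[0,s]$ at which $Y=Z$, with $g=0$ if there is none. Then $\Lambda_\theta(g)=I_\theta(g)$. We claim that $\Lambda_\theta(s)\to I(g)$. This is clear if $g=s$. Otherwise take $r\in(g,s]$. For small $\theta$, both $Y$ and $X^{\theta h}$ stay strictly below $Z$ on $[r,s]$, so
\[
I_\theta(g)=\Lambda_\theta(g)\le\Lambda_\theta(s)=\Lambda_\theta(r)\le I_\theta(r).
\]
Letting $\theta\downarrow0$ and then $r\downarrow g$ proves the claim.

By \eqref{eq:flow}, $\tau_t:=\tau^{t,Y(t)}$ is the first time in $[t,T]$ at which $Y=Z$. For $t>0$ we have $\tau_t\le s$ if and only if $t\le g$. So the claim reads
\[
\Lambda_\theta(s)\to\int_0^T\one_{\{\tau_t\le s\}}\,dI(t)\qquad\text{for every }s\in[0,T].
\]
Hence $d\Lambda_\theta$ converges weakly on $[0,T]$ to the image of $\one_{\{\tau_t\le T\}}dI(t)$ under $t\mapsto\tau_t$. As $K$ is continuous, \eqref{eq:quot} tends to
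\[
\int_0^T\Big(\cA K(\tau_t)\one_{\{\tau_t\le T\}}+\cE K(T)\one_{\{\tau_t>T\}}\Big)dI(t)=k\int_0^Th(t)\,G^{t,Y(t)}\,dt. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep} and Verification}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
The statement involves only $W$, so in this proof we take $\Fb$ to be its augmented natural filtration. Since $0<e^{-\eta F}\le1$, martingale representation gives $\phi\in L^2_{\Fb}$ with
\[
N(t):=\E[e^{-\eta F}\mid\F_t]=\Psi(0,x_0)+\int_0^t\phi\,dW .
\]
By \eqref{eq:flow} and the independence of Brownian increments, $N(t)=e^{-\eta\cA R(t)}\Psi(t,Y(t))$ and
\begin{equation}\label{eq:markov}
-\frac k{2\cP}\,\E\big[e^{-\eta F}G^{t,Y(t)}\mid\F_t\big]=N(t)\,u^*(t,Y(t)).
\end{equation}

Let $h\ge0$ be bounded and progressively measurable, and set
$\mathcal E_\theta:=\exp\big(-\theta\beta\int_0^Th\,dW-\frac12\theta^2\beta^2\int_0^Th^2dt\big)$.
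By Girsanov's theorem, $\E[e^{-\eta F(W^{\theta h})}\mathcal E_\theta]=\E[e^{-\eta F}]$. Equivalently,
\[
\E\Big[e^{-\eta F(W^{\theta h})}\,\frac{1-\mathcal E_\theta}\theta\Big]=\E\Big[\frac{e^{-\eta F(W^{\theta h})}-e^{-\eta F}}\theta\Big].
\]
Let $\theta\downarrow0$. On the left, $(1-\mathcal E_\theta)/\theta\to\beta\int_0^Th\,dW$ in $L^2$, and the other factor converges boundedly. On the right, Lemma~\ref{lem:der} gives the limit and dominates the integrand by a multiple of $\Gamma$. We obtain
\[
\beta\,\E\Big[e^{-\eta F}\int_0^Th\,dW\Big]=-\eta k\,\E\int_0^Th(t)\,e^{-\eta F}G^{t,Y(t)}\,dt .
\]
By It\^o's isometry, \eqref{eq:markov} and $2\cP\eta=\beta^2$, this says that
\[
\E\int_0^Th(t)\big[\phi(t)-\beta N(t)u^*(t,Y(t))\big]dt=0 .
\]
Take for $h$ the indicator of the set where the bracket is positive, and then of the set where it is negative. The bracket vanishes almost everywhere, so $dN=\beta u^*(t,Y)N\,dW$. Thus
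\[
e^{-\eta F}=\Psi(0,x_0)\exp\Big(\beta\int_0^Tu^*(t,Y)\,dW-\frac{\beta^2}2\int_0^Tu^*(t,Y)^2dt\Big),
\]
and taking logarithms gives \eqref{eq:rep}.
\end{proof}

\begin{corollary}\label{cor:ver}
Identity \eqref{eq:intro} holds for every $u\in L^2_{\Fb}$. Up to $dt\otimes d\Pb$-null sets, there is exactly one $u\in L^2_{\Fb}$ with $u(t)=u^*(t,X^u(t))$. This process, denoted by $u^{*,(n)}$, belongs to $\U_0$. It is the unique minimizer of $u\mapsto J_0(u;\bq^*(u))$ over $L^2_{\Fb}$, and the minimum is $V$.
\end{corollary}

\begin{proof}
\emph{Step 1: completing the square.} Put $\hat u(t):=u^*(t,X^u(t))$. If $\int_0^Tu^2dt$ is bounded, then $W^u$ is a Brownian motion under an equivalent measure. Applying Proposition~\ref{prop:rep} to $W^u$, with \eqref{eq:shift} and $dW^u=dW+\beta u\,dt$, we get
\begin{equation}\label{eq:square}
\cP\int_0^Tu^2dt+F(W^u)=V+\cP\int_0^T(u-\hat u)^2dt-\frac{2\cP}\beta\int_0^T\hat u\,dW\qquad\text{a.s.}
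\end{equation}
For general $u\in L^2_{\Fb}$, switch $u$ off when $\int_0^tu^2ds$ reaches $j$. This proves \eqref{eq:square} on $\{\int_0^Tu^2dt<j\}$ for every $j$, hence almost surely. Since $\hat u$ is bounded, taking expectations and using \eqref{eq:J0} gives \eqref{eq:intro}.

\emph{Step 2: closing the loop.} By \eqref{eq:shift}, $u=\hat u$ if and only if $w=W^u$ solves
\begin{equation}\label{eq:loop}
dw(t)=\beta\,u^*\big(t,Y(t;w)\big)dt+dW(t),\qquad w(0)=0 .
\end{equation}
The drift is a bounded predictable functional of $w$. By Girsanov's theorem, such an equation has a weak solution that is unique in law. By the Yamada--Watanabe theorem, weak existence and pathwise uniqueness give a unique solution on our space, adapted to $W$. See \citet[Chapter~IX, \S1]{RY99} for both facts. It remains to check pathwise uniqueness.

Let $w^1,w^2$ solve \eqref{eq:loop} on one filtered space with the same $W$. The reflected pairs $(X_j,A_j):=(Y,R)(\cdot\,;w^j)$, $j=1,2$, both satisfy
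\begin{equation}\label{eq:log}
d\log X=\Big(\frac bX+ku^*(t,X)-\delta-\frac{\sigma^2}2\Big)dt+\sigma\,dW-\frac{dA}X .
\end{equation}
So $\Delta:=\log X_2-\log X_1$ has finite variation. For $X:=X_1\vee X_2$ we have $\log X=\log X_1+\Delta^+$, and \eqref{eq:chain} gives
\[
d\log X=\one_{\{\Delta\le0\}}\,d\log X_1+\one_{\{\Delta>0\}}\,d\log X_2 .
\]
Thus $X$ satisfies \eqref{eq:log} with $dA:=\one_{\{\Delta\le0\}}dA_1+\one_{\{\Delta>0\}}dA_2$, and this measure is carried by $\{X=Z\}$. Hence $X=X^u$ for $u(t):=u^*(t,X(t))$, and $W^u$ is a third solution of \eqref{eq:loop}. By uniqueness in law, $X_1$, $X_2$ and $X_1\vee X_2$ have the same mean at every time. Therefore $X_1=X_2$, and then $w^1=w^2$ by \eqref{eq:loop}.

This defines $u^{*,(n)}$. By \eqref{eq:intro} it is the unique minimizer, with value $V$. Finally, \eqref{eq:bound} and \eqref{eq:constants} give $\|u^{*,(n)}\|_2^2\le T\bar u^2\le\alpha Z(T)^2\le C_1$.
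\end{proof}

\subsection{Approximate Stackelberg Equilibrium}

The first assertion below is Theorem~4.5 of \citet{BLWZ26}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the strategy $u^{*,(n)}$ generated by the feedback \eqref{eq:ustar} and the responses \eqref{eq:qstar} form an $(\epsilon,0)$-Stackelberg equilibrium in the sense of Definition~\ref{def:ASE}, with $\epsilon=\epsilon_n(u)$ given by \eqref{eq:eps}. Moreover, there is a constant $C=C(T,m,M,\bar Z)$ such that
\[
\epsilon_n(u)\le C/n^2
\]
for all $n$ and all $u\in\U_0$ with $|u|\le\bar u$, and in particular for $u=u^{*,(n)}$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:nash} gives condition (i), and Corollary~\ref{cor:ver} gives condition (ii) with $\epsilon_2=0$. If $|u|\le\bar u$, then $\Xi_u\le T(M\bar u+2\bar Z\bar u^2)/(2m)$. The rate follows from \eqref{eq:eps}, since $\E\,\Gamma^2$ is bounded in terms of $T$ and $M$. By \eqref{eq:bound}, this applies to $u^{*,(n)}$.
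\end{proof}

\appendix

\section{Non-Uniformity of the Nash Error}\label{app}

This appendix justifies Remark~\ref{rem:conv}(a). The leader can spend her budget on an event so rare that a single follower can afford to move the stock there.

\begin{proposition}\label{prop:nonuniform}
Under the assumptions of Section~\ref{sec:model}, there is $\gamma>0$ with the following property. For every $n$ there is $u\in\U_0$ under which $\bq^{*,(n)}(u)$ is not a $\gamma$-Nash equilibrium.
\end{proposition}

\begin{proof}
Fix $\lambda>0$ with $\lambda^2<C_1$. Since $b\le M^2/(2m)$, we can fix $\rho>0$, independent of $n$, such that
\[
e^2\Big(\bar Ze^{-\rho T/4}+\frac{b+\mu}\rho\Big)<\min Z .
\]
Let $H$ be the event that $|\log(K(t)/K(T/2))+\rho(t-T/2)|\le1$ for all $t\in[T/2,T]$. It has positive probability and is independent of $\F_{T/2}$. On $H$,
\begin{equation}\label{eq:tube}
e^{-2-\rho(t-r)}\le K(t)/K(r)\le e^{2-\rho(t-r)},\qquad T/2\le r\le t\le T .
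\end{equation}
For $0<\ell<\min\{1,T/8\}$, choose $B\in\F_{T/2}$ with $\Pb(B)=\ell$, and set
\[
u:=-\frac\lambda\ell\,\one_B\one_{[T-\ell,T]},\qquad h:=n\,\one_B\one_{[T/2,T]} .
\]
Then $\|u\|_2^2=\lambda^2<C_1$ and $\|h\|_2^2=n^2T\ell/2$. Let follower $1$ deviate to $q_1^*+h$, and let $X^u+D$ be the new stock. Lemma~\ref{lem:comp} gives $D\ge0$. By \eqref{eq:qnorm}, $\|q_1^*\|_2^2$ stays below $C_2$ by a margin independent of $\ell$. So the deviation is admissible for small $\ell$.

Since $u\le0$, the new inflow is at most $b+\mu$. By \eqref{eq:path} started at $T/2$, \eqref{eq:tube} and the choice of $\rho$, neither stock touches the cap during $[3T/4,T]$ on $H$. Now apply \eqref{eq:path} from time $3T/4$, with driver $W$ for $D$ and with driver $W^u$ for $X^u$. With $\kappa:=Te^{-2-\rho T}/8$, we find that on $B\cap H$,
\[
D(t)\ge\mu\kappa,\qquad X^u(t)\ge be^{-k\lambda}\kappa,\qquad t\in[7T/8,T].
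\]
By \eqref{eq:gain}, and because $\E\int_0^T|u|\,dt=\lambda\ell$, the follower's gain is
\[
\E\int_0^T\Big[\frac{u^2X^uD}{2c_1}+uD\Big(\frac{a_1}{2c_1}+h\Big)-c_1h^2\Big]dt
\ge\frac{\lambda^2\Pb(H)\,\mu be^{-k\lambda}\kappa^2}{2M}-\ell\Big[\lambda\bar Z\Big(\frac M{2m}+n\Big)+\frac{Mn^2T}2\Big].
\]
Since $b\ge m^2/(2M)$ and $k\le M/(2m)$, the first term on the right is at least some $2\gamma>0$ independent of $n$ and $\ell$. For each $n$, the gain exceeds $\gamma$ once $\ell$ is small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belfadli et~al.(2009)]{BHO09}
Belfadli, R., Hamad\`ene, S. and Ouknine, Y. (2009). On one-dimensional stochastic differential equations involving the maximum process. \emph{Stoch. Dyn.} 9, 277--292. arXiv:1003.5844.

\bibitem[Bierkens and Kappen(2014)]{BK14}
Bierkens, J. and Kappen, H.~J. (2014). Explicit solution of relative entropy weighted control. \emph{Systems Control Lett.} 72, 36--43. arXiv:1205.6946.

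\bibitem[Bismut(1981)]{B81}
Bismut, J.-M. (1981). Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions. \emph{Z. Wahrsch. Verw. Gebiete} 56, 469--505.

\bibitem[Bo et~al.(2026)]{BLWZ26}
Bo, L., Liu, Z., Wang, J. and Zhang, J. (2026). Mean field Stackelberg game for production and carbon emission reduction with state reflections. arXiv:2608.12775.

\bibitem[Bou\'e and Dupuis(1998)]{BD98}
Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1641--1659.

\bibitem[Clark(1970)]{C70}
Clark, J.~M.~C. (1970). The representation of functionals of Brownian motion by stochastic integrals. \emph{Ann. Math. Statist.} 41, 1282--1295.

\bibitem[Dockner and Long(1993)]{DL93}
Dockner, E.~J. and Long, N.~V. (1993). International pollution control: cooperative versus noncooperative strategies. \emph{J. Environ. Econ. Manag.} 25, 13--29.

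\bibitem[F\"ollmer(1985)]{F85}
F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69, Springer, 156--163.

\bibitem[Laayoun and Missaoui(2026)]{LM26}
Laayoun, A. and Missaoui, B. (2026). Approximate Nash equilibria in stochastic differential games with mean-field interaction and reflected dynamics. arXiv:2612.29473.

\bibitem[Lehec(2013)]{L13}
Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49, 885--899. arXiv:1006.3028.

\bibitem[Lipshutz and Ramanan(2018)]{LR18}
Lipshutz, D. and Ramanan, K. (2018). On directional derivatives of Skorokhod maps in convex polyhedral domains. \emph{Ann. Appl. Probab.} 28, 688--750. arXiv:1602.01860.

\bibitem[Mandelbaum and Massey(1995)]{MM95}
Mandelbaum, A. and Massey, W.~A. (1995). Strong approximations for time-dependent queues. \emph{Math. Oper. Res.} 20, 33--64.

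\bibitem[Moon and Ba\c{s}ar(2018)]{MB18}
Moon, J. and Ba\c{s}ar, T. (2018). Linear quadratic mean field Stackelberg differential games. \emph{Automatica} 97, 200--213.

\bibitem[Revuz and Yor(1999)]{RY99}
Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.

\bibitem[van der Ploeg and de Zeeuw(1992)]{PZ92}
van der Ploeg, F. and de Zeeuw, A.~J. (1992). International aspects of pollution control. \emph{Environ. Resour. Econ.} 2, 117--139.

\end{thebibliography}

\end{document}
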